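# Sharp bounds on the kernel of shaped deep networks for every value of the global slope bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Kernel Shaping (DKS) rests on a theorem of Martens et al. (2021): a C map with $C_f(0)=0$ and $C_f'(1)=\zeta$ is within $2(\zeta-1)$ of the identity, and its derivative is within $3(\zeta-1)$ of 1. These bounds are informative only for $\zeta$ near 1. We prove bounds that remain informative for every $\zeta$, architecture and activation function, provided each individual layer has slope below $4/3$. The C map is then strictly increasing on all of $[-1,1]$. As the per-layer slope tends to 1, our bounds on its deviation and its minimum slope tend to $2(\zeta-1)/(2\zeta-1)$ and $\zeta/(2\zeta-1)^2$. Both limits are optimal, and deep tanh and softplus networks attain them. The theorem also covers $C_f(0)\neq0$, where it sharpens the later bounds of Zhang et al. (2022) for deep networks. For the Neural Tangent Kernel, we replace the known additive error $11(\zeta-1)$ by a sharp multiplicative bound. We also bound its condition number uniformly over activation functions, and show that the exponential rate in this bound is exact.

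## 1. Introduction

The C map of a wide, randomly initialized network sends the cosine similarity of two inputs to that of the corresponding outputs (Poole et al., 2016; Daniely et al., 2016). In a deep network it is typically almost constant, which obstructs training. Martens et al. (2021) introduced DKS to prevent this. Their method fixes the value of the C map at 0 and bounds its slope at 1 by a number $\zeta>1$. Their main theorem says that these two conditions keep the map near the identity.

This guarantee covers only a small part of the range in which the method works. At the default value $\zeta=1.5$ it already allows the C map to have negative slope, and for $\zeta\ge2$ its bound on the deviation is trivial. Yet the same paper reports competitive training of 100-layer networks at $\zeta=100$. The follow-up bounds of Zhang et al. (2022) have a similar limitation.

The known bounds are attained by a single layer, so any improvement has to use the fact that a deep shaped network is assembled from mildly nonlinear layers. We do this through one inequality, which relates the slope of a C map at $c$, its slope at 1, and the slope of the chord between these points. The inequality holds for single layers and is preserved by composition and weighted averaging. It therefore passes to any architecture with no loss in depth, and integrating it gives an explicit envelope for the C map.

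We then turn to the Neural Tangent Kernel (NTK). Martens et al. (2021) left open the estimation of its condition number under DKS. We show that the slope condition forces a definite share of the NTK onto high-degree terms, whatever the activation function. For separated data and any fixed $\zeta>1$, the condition number of a sufficiently deep network is then polynomial in the number of examples.

## 2. Outline

Part I fixes notation and recalls the known bounds. Part II states the main theorem (Section 4) and shows that it is tight (Section 5). Part III treats the NTK (Section 6) and discusses earlier work (Section 7). Part IV concludes. The proofs are in the appendix.

# Part I. Theoretical preliminaries

## 3. C maps and the known deviation bounds

### 3.1 Assumptions and notation

We use the infinite-width framework of Martens et al. (2021), with uniform q values. After rescaling its activation function $\phi$, a nonlinear layer has the ***local C map*** $\mathcal C(c)=\mathbb E[\phi(u)\phi(v)]$, where $u,v$ are standard Gaussians with correlation $c$. Expanding $\phi$ in Hermite polynomials gives

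$$\mathcal C(c)=\sum_{k\ge0}b_kc^k,\qquad b_k\ge0,\qquad \sum_k b_k=1, \tag{1}$$

and every such series arises from some $\phi$ (Daniely et al., 2016). We assume throughout that $0<\mathcal C'(1)<\infty$.

The C map $C_f$ of a subnetwork $f$ is obtained from the identity by finitely many steps of two kinds. A nonlinear layer replaces $F$ by $\mathcal C\circ F$. A concatenation or weighted sum replaces $F_1,\dots,F_m$ by a weighted average with constant non-negative weights. Different layers may have different local maps. We call $f$ ***sequential*** if only the first kind of step occurs.

Both steps preserve the form (1). For any $F$ of this form, term-by-term comparison gives

$$F(-x)\ge -x,\qquad F(x)+F(-x)\ge0,\qquad 2F'(0)-F'(1)\le F'(c)\le F'(1) \tag{2}$$

for $x\in[0,1]$ and $c\in[-1,1]$. In the same way, $F$ is convex on $[0,1]$, $F'(1)\ge1-F(0)$, and $F(0)=0$ implies $F'(0)\ge2-F'(1)$. Maxima and minima over $c$ are always taken on $[-1,1]$.

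### 3.2 DKS and its deviation bound

DKS replaces each activation function by $\hat\phi(u)=\gamma(\phi(\alpha u+\beta)+\delta)$. Writing $Q(q)=\mathbb E_{x\sim\mathcal N(0,1)}[\hat\phi(\sqrt q\,x)^2]$, it chooses the four constants so that

$$Q(1)=1,\qquad Q'(1)=1,\qquad \mathcal C(0)=0,\qquad \mathcal C'(1)=\psi. \tag{3}$$

The ***local slope*** $\psi>1$ is chosen so that the largest value of $C_f'(1)$ over all subnetworks equals the ***global slope bound*** $\zeta$. A sequential network with $L$ nonlinear layers has $\psi=\zeta^{1/L}$.

**Theorem 1 (Adapted from Theorem 13 of Martens et al., 2021).** *Every subnetwork $f$ satisfies*

$$\tfrac14(1-C_f'(0))\le\max_c|C_f(c)-c|\le2(1-C_f'(0)).$$

*If $C_f(0)=0$ and $C_f'(1)=\zeta$, then*

$$\max_c|C_f(c)-c|\le2(\zeta-1),\qquad \max_c|C_f'(c)-1|\le3(\zeta-1).$$

For $\zeta=\psi\le2$, the last two bounds are attained at $c=-1$ by a single layer with the ***quadratic map***

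$$\mathcal C^\star_\psi(c)=c+(\psi-1)(c^2-c).$$

# Part II. The shape of C maps in deep networks

## 4. Bounding C maps for arbitrary slopes

In this section we state the main theorem and apply it to two shaping methods.

### 4.1 Slope ratios, chord slopes and envelopes

We say that $f$ has ***slope ratio*** $\rho\in(0,1)$ if each of its local maps satisfies $\mathcal C'(c)\ge\rho\,\mathcal C'(1)$ on $[-1,1]$. This is a condition on single layers, and places no limit on their number or arrangement. Define

$$\theta=\frac{\log\rho}{\log\frac{1+\rho}{2}}-1. \tag{4}$$

We have $1<\theta\le1/\rho$ (see Appendix A.1), so $\theta\to1$ as $\rho\to1$.

The ***chord slope*** of a C map $F$ is $T_F(c)=(1-F(c))/(1-c)$, with $T_F(1)=F'(1)$. We abbreviate $T_{C_f}$ to $T_f$. It is the factor by which $f$ multiplies the normalized squared distance between two inputs of cosine similarity $c$.

For $\eta\in[0,1)$, $\zeta\ge1-\eta$ and $p>0$, define the ***envelope*** $M_p$ by

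$$M_p(c)=1-(1-c)\,t_p(c),\qquad t_p(c)=\Big[\zeta^{-p}+\big((1-\eta)^{-p}-\zeta^{-p}\big)(1-c)^p\Big]^{-1/p}. \tag{5}$$

It has value $\eta$ at 0 and slope $\zeta$ at 1. For $p=1$ it is a Möbius map, which for $\eta=0$ is

$$M_1(c)=\frac{c}{\zeta-(\zeta-1)c}. \tag{6}$$

### 4.2 The main bound

The following theorem is proved in Appendix A.1.

**Theorem 2.** *Suppose $f$ is a subnetwork with slope ratio $\rho$, and let $\eta=C_f(0)$ and $\zeta=C_f'(1)$.*

*(i) For all $c\in[-1,1]$,*

$$C_f'(c)\ \ge\ \zeta^{-\theta}\,T_f(c)^{1+\theta}\ >\ 0. \tag{7}$$

*(ii) On $[-1,0]$ we have $c\le C_f(c)\le M_\theta(c)$ and $C_f'(c)\ge M_\theta'(c)$. On $[0,1]$ we have $M_\theta(c)\le C_f(c)\le\eta+(1-\eta)c$.*

*(iii) Let*

$$t=\big[2^\theta(1-\eta)^{-\theta}-(2^\theta-1)\zeta^{-\theta}\big]^{-1/\theta},\qquad \sigma=\zeta^{-\theta}t^{1+\theta}.$$

*Then for all $c\in[-1,1]$,*

$$|C_f(c)-c|\le2(1-t)\qquad\text{and}\qquad \sigma\le C_f'(c)\le\zeta.$$

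Thus the input c value can always be recovered from the output c value, by a map with Lipschitz constant $1/\sigma$. At a fixed slope ratio, a sequence of C maps can flatten out only if $\zeta\to\infty$ or $\eta\to1$.

**Remark 3.** The exponent $\theta$ in (7) cannot be lowered for any $\rho$. For $1<\psi<4/3$, the map $\mathcal C^\star_\psi$ has slope ratio $(4-3\psi)/\psi$ and gives equality at $c=-1$.

### 4.3 Consequences for DKS

The next two corollaries are proved in Appendix A.2.

**Corollary 4.** *Suppose a network is transformed by DKS with global slope bound $\zeta$ and local slope $\psi<4/3$. Then every subnetwork satisfies Theorem 2(iii) with this $\zeta$, with $\eta=0$, and with $\rho=(4-3\psi)/\psi$. We always have $2(1-t)<1$ and $\sigma>\frac12(2\zeta)^{-\theta}$. For fixed $\zeta$, as $\psi\to1$,*

$$2(1-t)=\frac{2(\zeta-1)}{2\zeta-1}+O(\psi-1),\qquad \sigma=\frac{\zeta}{(2\zeta-1)^2}+O(\psi-1).$$

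In the limit, the deviation bound of Theorem 1 is divided by $2\zeta-1$. The hypothesis on $\psi$ is mild: a sequential network meets it with 2 nonlinear layers when $\zeta=1.5$, and with 17 when $\zeta=100$. The corollary uses only the two C map conditions in (3). Under those conditions the threshold $4/3$ is exact, since $\mathcal C^\star_{4/3}$ has slope 0 at $-1$.

The table evaluates the bounds for a sequential network with 100 nonlinear layers.

| $\zeta$ | Deviation (Theorem 1) | Deviation (Corollary 4) | Minimum slope (Theorem 1) | Minimum slope (Corollary 4) |
|---|---|---|---|---|
| 1.1 | $\le0.2$ | $\le0.168$ | $\ge0.7$ | $\ge0.763$ |
| 1.5 | $\le1$ | $\le0.504$ | $\ge-0.5$ | $\ge0.371$ |
| 10 | $\le18$ | $\le0.955$ | $\ge-26$ | $\ge0.023$ |
| 100 | $\le198$ | $\le0.998$ | $\ge-296$ | $\ge0.0014$ |

### 4.4 Consequences for tailored activations

The Tailored Activation Transformation of Zhang et al. (2022) sets $\mathcal C'(1)=1$ in every layer, and prescribes either $\eta=C_f(0)$ or $\tau=C_f''(1)$. For leaky RELUs they bound $\max_c|C_f(c)-c|$ by $\min\{4\eta,1+\eta\}$, and $\max_c|C_f'(c)-1|$ by $\min\{4\eta,1\}$. For smooth activations they bound both quantities by $2\tau$.

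**Corollary 5.** *Suppose $f$ has slope ratio $\rho$ and every local map has $\mathcal C'(1)=1$. Then Theorem 2(iii) holds with $\zeta=1$, and for fixed $\eta$, as $\rho\to1$,*

$$2(1-t)\to\frac{4\eta}{1+\eta},\qquad \sigma\to\Big(\frac{1-\eta}{1+\eta}\Big)^2.$$

*If every local map also has $\mathcal C''(1)<\infty$, then*

$$\max_c|C_f(c)-c|\le\frac{2\tau}{\rho+\tau},\qquad \min_c C_f'(c)\ge\Big(\frac{\rho}{\rho+\tau}\Big)^{1+\theta}.$$

For $0<\eta<1$ and $\tau>0$, each of these four bounds is strictly better than its predecessor once $\rho$ is close enough to 1. A leaky RELU with negative slope $a\in(0,1)$ has $\rho=2a/(1+a^2)$. A sequential network of $L>2\tau$ identical smooth layers has slope ratio $1-2\tau/L$.

## 5. How tight are these bounds?

In this section we find the exact worst-case deviation at finite depth. We then show that standard activation functions attain the limits in Corollary 4. The proofs are in Appendix B.

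### 5.1 The worst case for a given architecture

For very shallow networks, the closed form in Corollary 4 can be weaker than Theorem 1. The following comparison never is.

**Proposition 6.** *Suppose every local map of $f$ has $\mathcal C(0)=0$ and $\mathcal C'(1)=\psi\le4/3$. Let $f^\star$ have the same architecture, with every local map replaced by $\mathcal C^\star_\psi$. Then $C_f(c)$ lies between $c$ and $C_{f^\star}(c)$ for every $c\in[-1,1]$.*

As $f^\star$ satisfies the same hypotheses, this gives the largest possible deviation at every point, for every architecture.

**Remark 7.** The optimal constant in the lower bound of Theorem 1 is $2/(3\sqrt3)$. Indeed, (1) gives $C_f(-x)+x\ge(1-C_f'(0))(x-x^3)$, and we may take $x=1/\sqrt3$. The maps $b_1c+(1-b_1)c^3$ give equality.

### 5.2 A matching bound for sequential networks

**Theorem 8.** *In the setting of Theorem 2, suppose $f$ is sequential. Suppose also that for some $\nu\in(0,1]$, every local map has $\mathcal C''(1)<\infty$ and $\mathcal C''(c)\ge\nu\,\mathcal C''(1)$ on $[-1,1]$. Then for all $c\in[-1,1]$,*

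$$C_f'(c)\le\zeta^{-\nu}T_f(c)^{1+\nu},$$

*and $T_f(c)$ lies between $t_\nu(c)$ and $t_\theta(c)$. Hence $C_f(c)$ lies between $M_\nu(c)$ and $M_\theta(c)$.*

When $\nu$ and $\theta$ are both near 1, the numbers $\eta$ and $\zeta$ therefore almost determine the C map. This is the situation for common smooth activations.

**Proposition 9.** *Let $\phi$ have bounded continuous derivatives of orders 1, 2 and 3. Suppose that $\phi'\phi''$ has no zero on a compact interval $J$, and that $(\phi'')^2+2\phi'\phi'''$ has strictly opposite signs at the endpoints of $J$. Fix $\zeta>1$.*

*Then for all large $L$, the four conditions (3) with $\psi=\zeta^{1/L}$ have a solution with $\beta\in J$ for which the sequential network $f$ of $L$ such layers satisfies*

$$C_f=M_1+O(1/L),\qquad C_f'=M_1'+O(1/L)$$

*uniformly on $[-1,1]$, where $M_1$ is given by (6).*

For tanh, with $v=\tanh\beta$, we have $(\phi'')^2+2\phi'\phi'''=(1-v^2)^2(16v^2-4)$. For softplus, with $v=\phi'(\beta)$, it equals $v^2(1-v)(3-5v)$. So the proposition applies near $\beta\approx-0.549$ and $\beta\approx0.405$ respectively. These are close to the values $-0.560$ and $0.408$ that Martens et al. (2021) found numerically at depth 100.

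Since $1+M_1(-1)=2(\zeta-1)/(2\zeta-1)$ and $M_1'(-1)=\zeta/(2\zeta-1)^2$, neither limit in Corollary 4 can be improved for any $\zeta>1$. Appending a layer with local map $\eta+(1-\eta)c$ shows that the limit of Theorem 2(iii) as $\rho\to1$ is also optimal for $\eta>0$.

# Part III. Additional analysis and related results

## 6. Neural Tangent Kernel analysis

In this section we sharpen the NTK bound of Martens et al. (2021) and estimate the condition number. The proofs are in Appendix C.

### 6.1 Assumptions of this analysis

We keep their setting. The network $f$ is sequential and fully connected, with $D$ combined layers of which the last is linear. Its $L=D-1$ nonlinear layers satisfy (3) with $\psi=\zeta^{1/L}$. Inputs have $\|x\|^2=d_0$, and we write $c=x^\top x'/d_0$.

Let $g_i$ consist of the first $i-1$ nonlinear layers, and $h_i$ of the remaining $D-i$. Starting from Jacot et al. (2018), Martens et al. (2021) show that the limiting NTK is $\Theta=\sum_{i=1}^D\Theta_i$, where

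$$\Theta_i(c)=C_{g_i}(c)\,C_{h_i}'\big(C_{g_i}(c)\big). \tag{8}$$

Their Theorem 27 states that $|\Theta_i(c)-c|\le11(\zeta-1)$.

### 6.2 A multiplicative bound for each layer

**Theorem 10.** *For every layer $i$ and every $c\ne0$,*

$$4-3\zeta\le\frac{\Theta_i(c)}{c}\le\zeta,$$

*so that $|\Theta_i(c)-c|\le3(\zeta-1)|c|$. If $\psi<4/3$, then also $\Theta_i(c)/c\ge\sigma>0$, with $\sigma$ as in Corollary 4.*

In a deep network, each layer's NTK thus has the sign of $x^\top x'$ and is comparable to $c$ in size, however large $\zeta$ is. We have $\Theta_1(c)/c=C_f'(c)$, so by Proposition 9 the limiting interval $[\zeta/(2\zeta-1)^2,\zeta]$ is exact. Letting $\zeta\to1$ shows that the constant 3 is optimal.

### 6.3 The condition number under DKS

Given $n$ inputs, let $G$ be the matrix with entries $x_a^\top x_b/d_0$, and let $K$ have entries $\Theta(G_{ab})$. We write $G^{\odot k}$ for the entry-wise $k$-th power of $G$.

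**Theorem 11.** *For every choice of activation functions satisfying (3), every $\zeta>1$, and every $1\le k\le D$ such that $G^{\odot k}$ is non-singular,*

$$\operatorname{cond}(K)\ \le\ \frac{k\,\lambda_{\max}(G)}{\lambda_{\min}(G^{\odot k})}\ \prod_{i=0}^{k-2}\frac{\zeta}{\zeta-\psi^i}.$$

The product tends to $(\zeta/(\zeta-1))^{k-1}$ as $D\to\infty$.

As an example, suppose the off-diagonal entries of $G$ are at most $\omega\in(0,1)$ in absolute value, and take $k=\lceil\log(2n)/\log(1/\omega)\rceil$. Gershgorin's theorem gives $\lambda_{\min}(G^{\odot k})\ge1/2$. If $D\ge2k$, each $\psi^i$ in the product is at most $\sqrt\zeta$, and so

$$\operatorname{cond}(K)\le k\,(2n)^{1+\chi},\qquad \chi=\frac{\log(1-\zeta^{-1/2})}{\log\omega}.$$

This bound depends on neither the depth nor the activation function.

**Proposition 12.** *For the networks of Proposition 9, as $D\to\infty$,*

$$\frac{\Theta(c)}{D}\to\frac{\zeta c\,(1-\kappa c)}{(\zeta-(\zeta-1)c)^2},\qquad \kappa=1-\frac{\zeta-1}{\zeta\log\zeta}.$$

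*If $k\ge2$ and $G+G^{\odot2}+\dots+G^{\odot(k-1)}$ has rank at most $n/2$, then*

$$\liminf_{D\to\infty}\ \operatorname{cond}(K)\ \ge\ \frac{\lambda_{\max}(G)}{2k\zeta^2}\Big(\frac{\zeta}{\zeta-1}\Big)^{k-1}.$$

*For every $k\ge2$ there are datasets that satisfy this rank condition and have $\lambda_{\min}(G^{\odot k})\ge1/2$.*

On such datasets the limiting upper and lower bounds differ by a factor of at most $4k^2\zeta^2$. The exponential rate $\zeta/(\zeta-1)$ in Theorem 11 is therefore exact.

## 7. Review of related results

### 7.1 Bounds and limits for shaped networks

The closest results are those of Martens et al. (2021) and Zhang et al. (2022) quoted above. The former also observe that $\mathcal C'(0)\ge2-\psi$ slows the convergence of c values, which gives a lower bound on $C_f'(0)$ for sequential networks.

Depth limits are known for particular families of activations. Zhang et al. (2022) derive an ODE for leaky RELUs. Li et al. (2022) derive a covariance SDE that also covers shaped smooth activations, and Hanin and Jiang (2026) use the associated ODE. The drift in the smooth case is quadratic, so the Möbius limit in Proposition 9 is what that work leads one to expect. Our contribution is that this limit is extremal over all activations and architectures, with explicit bounds at finite depth. Combette et al. (2026) study the depth limit of correlations and the NTK for a fixed activation at criticality.

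### 7.2 Branching processes

Series of the form (1) are probability generating functions, a connection developed for neural kernels by Liang and Tran-Bach (2020). The map (6) is the generating function of a Yule process. Comparison with Möbius maps is classical in that field (Agresti, 1974), as is the study of generating functions that embed in continuous time (Karlin and McGregor, 1968). Functions of the form (5) appear as power-fractional laws (Sagitov and Lindo, 2016; Alsmeyer and Hoang, 2025).

On $[0,1]$, Kersting (2020) compares the chord slope with the arithmetic and geometric means of the endpoint slopes, which is also the first step of our proof. With $\theta=1$, inequality (7) is a $2\times2$ determinant condition of Löwner (1934). To our knowledge, the weighted form (7) and its use for arbitrary architectures on all of $[-1,1]$ are new.

### 7.3 Conditioning of the NTK

Bounding eigenvalues through entry-wise powers of $G$ is a standard technique (Oymak and Soltanolkotabi, 2020; Nguyen et al., 2021; Murray et al., 2023). The new ingredient in Theorem 11 is a lower bound on the high-degree coefficients that depends only on the slope.

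Agarwal et al. (2021) show that the condition number tends to 1 with depth for a fixed normalized activation. For separated data whose Gram matrix may be singular, they require a depth of order $\log n/(1-\mathcal C'(0))$. Under DKS this forces $\zeta$ to grow with $n$, whereas Theorem 11 applies at fixed $\zeta$.

# Part IV. Conclusions

## 8. Conclusions

When every layer is mildly nonlinear, the value of a C map at 0 and its slope at 1 control its shape far beyond the near-identity regime. The limiting worst case is a Möbius map, and deep tanh and softplus networks built with DKS realize it. The DKS slope condition also bounds the condition number of the NTK, with no further information about the activation function.

## 9. Limitations and future directions

- Like Theorem 1, our results concern the infinite-width kernel with uniform q values. They do not address finite-width error or pooling layers.
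- Proposition 6 gives the exact worst-case deviation at finite depth. For the minimum slope we have shown optimality only in the limit $\rho\to1$.
- The NTK results are for sequential networks, and a factor polynomial in $k$ and $\zeta$ remains between Theorem 11 and Proposition 12.

# Appendix

## A. Mathematical details for Section 4

### A.1 Proof of Theorem 2

Put $m=(1+\rho)/2$, so that $\theta=\log(m/\rho)/\log(1/m)$. Since $m^2>\rho$, we have $\theta>1$. Since $\log(m/\rho)\le(m-\rho)/\rho$ and $\log(1/m)\ge1-m=m-\rho$, we have $\theta\le1/\rho$.

**Single layers.** For $k\ge1$ and $c\in[-1,1]$,

$$k+kc^{k-1}-2\sum_{j=0}^{k-1}c^j=\sum_{j=0}^{k-1}(1-c^j)(1-c^{k-1-j})\ge0.$$

Multiplying by $b_k$ and summing gives $2T_{\mathcal C}(c)\le\mathcal C'(1)+\mathcal C'(c)$.

The function $x\mapsto((1+x)/2)^{1+\theta}-x$ is convex. It vanishes at $x=1$, and by (4) at $x=\rho$, so it is non-positive on $[\rho,1]$. Taking $x=\mathcal C'(c)/\mathcal C'(1)\in[\rho,1]$ gives

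$$\Big(\frac{T_{\mathcal C}(c)}{\mathcal C'(1)}\Big)^{1+\theta}\le\Big(\frac{1+x}2\Big)^{1+\theta}\le\frac{\mathcal C'(c)}{\mathcal C'(1)}.$$

Here $T_{\mathcal C}>0$, because it is an average of $\mathcal C'$. So each local map satisfies

$$T_F>0\quad\text{and}\quad F'\ge F'(1)^{-\theta}\,T_F^{1+\theta}\quad\text{on }[-1,1]. \tag{9}$$

**Networks.** The identity satisfies (9). For a composition,

$$(\mathcal C\circ F)'=(\mathcal C'\circ F)\,F',\qquad T_{\mathcal C\circ F}=(T_{\mathcal C}\circ F)\,T_F,\qquad (\mathcal C\circ F)'(1)=\mathcal C'(1)F'(1).$$

Multiplying the inequalities for $\mathcal C$ and $F$ therefore gives (9) for $\mathcal C\circ F$.

For a weighted average $F=\sum_jw_jF_j$ of maps satisfying (9), Hölder's inequality gives

$$T_F(c)=\sum_jw_jT_{F_j}(c)\le\sum_jw_j\,F_j'(c)^{\frac1{1+\theta}}F_j'(1)^{\frac\theta{1+\theta}}\le F'(c)^{\frac1{1+\theta}}F'(1)^{\frac\theta{1+\theta}}.$$

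This is (9) for $F$. Part (i) follows by induction on the construction of $C_f$.

**Integration.** For $c<1$, let

$$\Delta(c)=(1-C_f(c))^{-\theta}-\zeta^{-\theta}(1-c)^{-\theta}.$$

By (7),

$$\Delta'(c)=\theta(1-C_f(c))^{-1-\theta}\big[C_f'(c)-\zeta^{-\theta}T_f(c)^{1+\theta}\big]\ge0.$$

By (5),

$$T_f(c)^{-\theta}-t_\theta(c)^{-\theta}=(1-c)^\theta\big(\Delta(c)-\Delta(0)\big).$$

Hence $T_f\ge t_\theta$ on $[-1,0]$ and $T_f\le t_\theta$ on $[0,1]$. These are the two comparisons of $C_f$ with $M_\theta$.

Differentiating (5) gives $M_\theta'=\zeta^{-\theta}t_\theta^{1+\theta}$, so (7) yields $C_f'\ge M_\theta'$ on $[-1,0]$. The remaining inequalities in (ii) follow from (2) and from convexity on $[0,1]$.

**Uniform bounds.** Since $\zeta\ge1-\eta$, the function $t_\theta$ is non-decreasing, with $t_\theta(-1)=t$ and $t_\theta(0)=1-\eta\le1$. For $c\le0$ we thus have $T_f(c)\ge t$. This gives $C_f'(c)\ge\sigma$ and

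$$0\le C_f(c)-c=(1-c)(1-T_f(c))\le2(1-t).$$

For $c\ge0$, convexity gives $C_f'(c)\ge C_f'(0)\ge\sigma$ and $C_f(c)-c\le\eta\le1-t$. By (2) we also have $c-C_f(c)\le c+C_f(-c)\le2(1-t)$. Finally, $C_f'\le\zeta$ by (2). ∎

### A.2 Proofs of Corollaries 4 and 5

Under DKS we have $\mathcal C'(0)\ge2-\psi$, so (2) gives $\mathcal C'(c)\ge4-3\psi$. This is the stated slope ratio. Every subnetwork has $C_f(0)=0$ and $1\le C_f'(1)\le\zeta$. Both $t$ and $\sigma$ decrease in $\zeta$, so we may replace $C_f'(1)$ by the global slope bound.

With $\eta=0$ we have $t^{-\theta}<2^\theta$. So $t>1/2$, which gives the two strict inequalities. At $\theta=1$ we have $t=\zeta/(2\zeta-1)$. The expansions follow because $t$ and $\sigma$ are smooth in $\theta$ and $\theta-1\le4(\psi-1)/(4-3\psi)$. This proves Corollary 4.

The first part of Corollary 5 follows because $t=(1-\eta)/(1+\eta)$ when $\zeta=\theta=1$.

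For the second part, let $u<1$. Taylor's theorem gives $\mathcal C(u)-u\le\frac12\mathcal C''(1)(1-u)^2$, and the slope ratio gives $1-\mathcal C(u)\ge\rho(1-u)$. Therefore

$$\frac1{1-\mathcal C(u)}-\frac1{1-u}\le\frac{\mathcal C''(1)}{2\rho}.$$

We claim that every map $F$ in the construction of $C_f$ satisfies

$$1-F(c)\ge\Big(\frac1{1-c}+\frac{F''(1)}{2\rho}\Big)^{-1}\qquad(c<1).$$

This holds for the identity. It is preserved by composition, by the preceding inequality and because $(\mathcal C\circ F)''(1)=\mathcal C''(1)+F''(1)$. It is preserved by averaging, because the right side is convex in $F''(1)$.

It follows that $\rho/(\rho+\tau)\le T_f\le1$. The two bounds now follow from $C_f(c)-c=(1-c)(1-T_f(c))$ and from (7). ∎

## B. Mathematical details for Section 5

### B.1 Proof of Proposition 6

A local map with $b_0=0$ satisfies

$$\mathcal C(c)-c=(c^2-c)\sum_{k\ge2}b_k(1+c+\dots+c^{k-2}).$$

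On $[-1,1]$ each geometric sum lies in $[0,k-1]$, and $\sum_k(k-1)b_k=\psi-1$. So $\mathcal C(c)$ lies between $c$ and $\mathcal C^\star_\psi(c)$. Moreover, $\mathcal C^\star_\psi$ fixes 0, and it is non-decreasing on $[-1,1]$ because $\psi\le4/3$.

Fix $c\le0$, and suppose that corresponding maps in the two constructions satisfy $c\le F(c)\le F^\star(c)\le0$. Then

$$c\le F(c)\le\mathcal C(F(c))\le\mathcal C^\star_\psi(F(c))\le\mathcal C^\star_\psi(F^\star(c))\le0.$$

Weighted averages also preserve these inequalities, so they hold for $C_f$ and $C_{f^\star}$. For $c\ge0$ the same induction applies with every inequality reversed. ∎

### B.2 Proof of Theorem 8

For a local map and $c<1$,

$$T_{\mathcal C}(c)-\mathcal C'(c)=\frac1{1-c}\int_c^1(1-s)\,\mathcal C''(s)\,ds\ \ge\ \tfrac12\nu\,(1-c)\,\mathcal C''(1),$$

$$\mathcal C'(1)-T_{\mathcal C}(c)=\frac1{1-c}\int_c^1(s-c)\,\mathcal C''(s)\,ds\ \le\ \tfrac12(1-c)\,\mathcal C''(1).$$

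Combining these with the weighted AM–GM inequality gives

$$T_{\mathcal C}(c)\ge\frac{\mathcal C'(c)+\nu\,\mathcal C'(1)}{1+\nu}\ge\mathcal C'(c)^{\frac1{1+\nu}}\,\mathcal C'(1)^{\frac\nu{1+\nu}}.$$

So $\mathcal C'\le\mathcal C'(1)^{-\nu}T_{\mathcal C}^{1+\nu}$. As in Appendix A.1, this inequality multiplies under composition, which proves the first claim.

Now repeat the integration step with $\nu$ in place of $\theta$. This time $\Delta'\le0$, so $T_f\le t_\nu$ on $[-1,0]$ and $T_f\ge t_\nu$ on $[0,1]$. Appendix A.1 supplies the opposite comparisons with $t_\theta$. ∎

### B.3 Proof of Proposition 9

**Solving the four conditions.** Let $x\sim\mathcal N(0,1)$ and $y=\alpha x+\beta$, with $\alpha>0$ and $\beta\in J$. Choose $\gamma$ and $\delta$ so that

$$\hat\phi(x)=\frac{\phi(y)-\mathbb E\phi(y)}{\sqrt{\operatorname{Var}\phi(y)}}.$$

Then $Q(1)=1$ and $\mathcal C(0)=0$. For $i=1,2$, Gaussian integration by parts gives the standard identities

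$$\mathcal C^{(i)}(1)=\mathbb E[\hat\phi^{(i)}(x)^2],\qquad \mathcal C^{(i)}(0)=\mathbb E[\hat\phi^{(i)}(x)]^2,\qquad Q'(1)=\mathcal C'(1)+\mathbb E[\hat\phi(x)\hat\phi''(x)].$$

Below, limits are taken as $\alpha\to0$ and are uniform in $\beta\in J$. Derivatives of $\phi$ written without an argument are evaluated at $\beta$.

For $u\in\{\phi,\phi''\}$, dominated convergence shows that $(u(y)-u(\beta))/\alpha\to u'(\beta)x$ in $L^2$. Hence

$$\operatorname{Var}\phi(y)=\alpha^2\big((\phi')^2+o(1)\big),\qquad \operatorname{Cov}\big(\phi(y),\phi''(y)\big)=\alpha^2\big(\phi'\phi'''+o(1)\big),$$

and $\operatorname{Var}\phi''(y)=O(\alpha^2)$. It follows that

$$\mathcal C''(1)=\alpha^2\Big(\frac{(\phi'')^2}{(\phi')^2}+o(1)\Big),\qquad \frac{\mathcal C''(0)}{\mathcal C''(1)}=1-O(\alpha^2),\qquad \mathbb E[\hat\phi(x)\hat\phi''(x)]=\alpha^2\Big(\frac{\phi'''}{\phi'}+o(1)\Big).$$

The number $\mathcal C'(1)-1=\sum_{k\ge2}(k-1)b_k$ lies between $\mathcal C''(0)/2$ and $\mathcal C''(1)/2$. Therefore

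$$\mathcal C'(1)-1=\alpha^2\Big(\frac{(\phi'')^2}{2(\phi')^2}+o(1)\Big),\qquad Q'(1)-1=\alpha^2\Big(\frac{(\phi'')^2+2\phi'\phi'''}{2(\phi')^2}+o(1)\Big).$$

Choose $R$ with $1/R<(\phi'')^2/(2(\phi')^2)<R$ on $J$, and consider the rectangle

$$(\psi-1)/R\le\alpha^2\le R(\psi-1),\qquad \beta\in J.$$

For $\psi$ near 1, the continuous function $\mathcal C'(1)-\psi$ has opposite signs on the two edges where $\alpha$ is constant. Likewise, $Q'(1)-1$ has opposite signs on the two edges where $\beta$ is constant. By the Poincaré–Miranda theorem they have a common zero, which solves (3).

**The resulting C map.** Since $\mathcal C''$ has non-negative coefficients, $\mathcal C''(c)\ge2\mathcal C''(0)-\mathcal C''(1)$. So Theorem 8 applies with $\nu=1-O(\alpha^2)=1-O(1/L)$. We also have $\theta=1+O(1/L)$.

For $\eta=0$, the function $t_p(c)$ is Lipschitz in $p\in[1/2,2]$, uniformly in $c$ and in the slope parameter over $[1,\zeta]$. This is because the bracket in (5) lies in $[\zeta^{-2},4]$, and $s^p\log s$ is bounded for $0<s\le2$.

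Thus $T_f=t_1+O(1/L)$, which gives the estimate for $C_f$. The estimate for $C_f'$ follows from

$$\zeta^{-\theta}T_f^{1+\theta}\le C_f'\le\zeta^{-\nu}T_f^{1+\nu}.$$

The same estimates hold uniformly for any $j\le L$ consecutive layers, with $\psi^j$ in place of $\zeta$. ∎

## C. Mathematical details for Section 6

### C.1 Proof of Theorem 10

Write $g=C_{g_i}$ and $h=C_{h_i}$. By (8), $\Theta_i(c)/c$ is a power series with non-negative coefficients. Its constant term is $g'(0)h'(0)=C_f'(0)\ge2-\zeta$, and its coefficients sum to $h'(1)\le\zeta$. It therefore takes values in $[2(2-\zeta)-\zeta,\ \zeta]$, which is the first claim.

Now let $\psi<4/3$. For $c>0$ we have $\Theta_i(c)/c\ge C_f'(0)\ge\sigma$.

For $c<0$, put $x=-c$, $y=-g(c)$ and $s=g'(1)$. Theorem 2 applied to $g_i$ gives $0<y\le x$ and

$$1-(1+y)^{-\theta}\ge s^{-\theta}\big(1-(1+x)^{-\theta}\big).$$

Let $H(u)=\big((1+u)^{1+\theta}-(1+u)\big)/u$ for $u>0$. This is positive, and it is non-decreasing because its numerator is convex and vanishes at 0. Using $1-(1+u)^{-\theta}=uH(u)(1+u)^{-1-\theta}$, we obtain

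$$\frac{g(c)}c=\frac yx\ \ge\ s^{-\theta}\,\frac{H(x)}{H(y)}\Big(\frac{1+y}{1+x}\Big)^{1+\theta}\ \ge\ s^{-\theta}\,T_g(c)^{1+\theta}.$$

Multiply this by (7) for $h_i$ at the point $g(c)$. Since $s\,h'(1)=\zeta$ and $T_h(g(c))T_g(c)=T_f(c)\ge t$, we get

$$\Theta_i(c)/c\ge\zeta^{-\theta}T_f(c)^{1+\theta}\ge\sigma.\qquad∎$$

### C.2 Proof of Theorem 11

For a series $F=\sum_zb_zc^z$ and integers $m,j\ge0$, define

$$e_m(F)=\sum_z(z-m)_+\,b_z,\qquad P_m(j)=\prod_{i=0}^{m-1}(1-\psi^{\,i-j}).$$

Note that $P_0(j)=1$, and that $P_m(j)=0$ for $j<m$.

**Lemma 13.** *If $F$ is a composition of $j$ local maps, each with $\mathcal C(0)=0$ and $\mathcal C'(1)=\psi$, then $e_m(F)\ge\psi^jP_m(j)$ for all $m\ge0$.*

*Proof.* Equality holds when $j=0$ or $m=0$. Let $m\ge1$ and put $w=\psi^{-m}$. We first show that for every $z\ge1$, the ordinary power $\mathcal C^z$ satisfies

$$e_m(\mathcal C^z)\ge\psi\big[w\,(z-m)_++(1-w)(z-m+1)_+\big]. \tag{10}$$

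If $z<m$, the right side is 0. If $z\ge m$, the coefficients of $\mathcal C^z$ form a probability distribution on degrees at least $z$, with mean $\psi z$. So the left side equals $\psi z-m$. It exceeds the right side by

$$\psi\big[m(1-\psi^{-1})-(1-\psi^{-m})\big],$$

which is non-negative by Bernoulli's inequality.

Since $F\circ\mathcal C=\sum_zb_z\mathcal C^z$, summing (10) gives

$$e_m(F\circ\mathcal C)\ge\psi\big[w\,e_m(F)+(1-w)\,e_{m-1}(F)\big].$$

The lemma follows by induction on $j$, because

$$wP_m(j)+(1-w)P_{m-1}(j)=(1-\psi^{-j-1})P_{m-1}(j)=P_m(j+1).\qquad∎$$

**The high-degree share of the NTK.** Write $\Theta(c)=\sum_{z\ge1}a_zc^z$. Put $A_k=\sum_{z\ge k}a_z$ and $m=k-1\le L$. By (8), $\Theta(1)=\sum_{j=0}^L\psi^j$.

If $C_{h_i}=\sum_zb_zc^z$, then $\Theta_i=\sum_zz\,b_z\,(C_{g_i})^z$. The coefficients of $(C_{g_i})^z$ sum to 1 and vanish in degrees below $z$. So the coefficients of $\Theta_i$ in degrees at least $k$ sum to at least $\sum_{z\ge k}zb_z\ge e_m(C_{h_i})$. By Lemma 13,

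$$A_k\ge\sum_{j=0}^L\psi^jP_m(j).$$

The function $u\mapsto1-\psi^{-u}$ is concave and vanishes at 0. For $m\le j\le L$ this gives

$$\frac{P_m(j)}{P_m(L)}\ge\prod_{i=0}^{m-1}\frac{j-i}{L-i}=\binom jm\Big/\binom Lm,$$

and both ends of this inequality vanish for $j<m$.

Both $\psi^j$ and $\binom jm$ are non-decreasing in $j$. Chebyshev's sum inequality and the identity $\sum_{j=0}^L\binom jm=\frac{L+1}{m+1}\binom Lm$ now give

$$A_k\ \ge\ \frac{P_m(L)}{\binom Lm}\cdot\frac{\Theta(1)}{L+1}\sum_{j=0}^L\binom jm\ =\ \frac{\Theta(1)}k\prod_{i=0}^{k-2}\Big(1-\frac{\psi^i}\zeta\Big). \tag{11}$$

**Eigenvalues.** Let $B$ be positive semidefinite with unit diagonal. By the Schur product theorem, $\lambda I\preceq A\preceq\lambda'I$ implies $\lambda I\preceq A\odot B\preceq\lambda'I$. Hence $\lambda_{\max}(G^{\odot z})\le\lambda_{\max}(G)$ for $z\ge1$, and $\lambda_{\min}(G^{\odot z})\ge\lambda_{\min}(G^{\odot k})$ for $z\ge k$.

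Since $K=\sum_za_zG^{\odot z}$ is a sum of positive semidefinite terms,

$$\lambda_{\max}(K)\le\Theta(1)\,\lambda_{\max}(G),\qquad \lambda_{\min}(K)\ge A_k\,\lambda_{\min}(G^{\odot k}).$$

Together with (11), this proves the theorem. ∎

### C.3 Proof of Proposition 12

**The limit.** By (8) and the chain rule, $\Theta_i=C_f'\,C_{g_i}/C_{g_i}'$. The uniform estimates of Appendix B.3 therefore give

$$\Theta_i(c)=M_1'(c)\,c\,\big(1-(1-\psi^{1-i})c\big)+O(1/L).$$

The average of $\psi^{1-i}$ over $i$ tends to $\int_0^1\zeta^{-u}du=1-\kappa$, which gives the stated limit.

**The lower bound.** Let $r=1-1/\zeta$. The integral above shows that $0\le\kappa\le r$. The limit kernel equals $\zeta^{-1}c(1-\kappa c)(1-rc)^{-2}$, so its coefficients satisfy

$$\bar a_z=\zeta^{-1}\big(zr^{z-1}-\kappa(z-1)r^{z-2}\big)\in\big[0,\ \zeta^{-1}zr^{z-1}\big].$$

In particular $\bar a_1=1/\zeta$, and

$$\bar A_k:=\sum_{z\ge k}\bar a_z\le(k+\zeta-1)\,r^{k-1}\le k\zeta\,r^{k-1}.$$

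The matrices $K/D$ converge to $\bar K=\sum_z\bar a_zG^{\odot z}$, and $\lambda_{\max}(\bar K)\ge\lambda_{\max}(G)/\zeta$.

Let $\Pi$ be the orthogonal projector onto the common null space of $G,\dots,G^{\odot(k-1)}$. By hypothesis it has rank at least $n/2$. Each $G^{\odot z}$ has trace $n$, so

$$\lambda_{\min}(\bar K)\le\frac{\operatorname{tr}(\Pi\bar K)}{n/2}\le2\bar A_k.$$

The bound on $\operatorname{cond}(K)$ follows from the continuity of eigenvalues.

**The datasets.** We use Reed–Solomon codes. Let $N=k^2$, and let $\ell\ge2^{N+1}$ be prime. For each of the $n=\ell^k$ polynomials over $\mathbb F_\ell$ of degree below $k$, take as input $\sqrt\ell$ times the indicator vector of its graph in $\{1,\dots,N\}\times\mathbb F_\ell$. Here $d_0=N\ell$.

For $U\subseteq\{1,\dots,N\}$, let $B_U$ be the 0–1 matrix recording which pairs of polynomials agree on $U$. It is positive semidefinite, has rank at most $\ell^{|U|}$, and equals $I$ when $|U|=k$.

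The matrix $G^{\odot z}$ is the average of $B_{\{u_1,\dots,u_z\}}$ over all $z$-tuples. So $\sum_{z=1}^{k-1}G^{\odot z}$ has rank at most $2^N\ell^{k-1}\le n/2$. A uniformly random $k$-tuple has distinct entries with probability at least $1-k(k-1)/(2N)\ge1/2$. Hence $G^{\odot k}\succeq I/2$. ∎
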